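\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{The maximum Kullback-Leibler divergence between quantum distributions, one dot at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work gives a simpler proof of Bonnici's upper-bound for the Kullback-Leibler (KL) divergence between quantum distributions, which are obtained by arranging $M$ dots in $n$ non-empty cells. For a fixed $P$, the value $KL(P||Q)$ is largest when $Q$ gathers all its spare dots in a cell where $P$ is smallest. The proof places the dots one at a time and observes that this arrangement lowers the divergence by the least possible amount at every step. The only inequality needed about the logarithm is that it is increasing. The same comparison identifies all the maximizers, and so corrects the original statement when the minimum of $P$ is tied.
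\end{abstract}

\section{Introduction}
The Kullback-Leibler divergence \cite{kl}, or entropic divergence, measures the cost of describing a probability distribution $P$ by means of another distribution $Q$. It can be arbitrarily large, which makes its values hard to interpret. Bonnici \cite{bonnici} obtained a natural scale for it by considering distributions whose values are positive multiples of $1/M$. His main result (Proposition 3.1 of the arXiv text, to which all comparisons below refer) exhibits a distribution $U$ of this class for which $KL(P||U)$ is largest.

The proof in \cite{bonnici} expands the two divergences, cancels their common terms, separates each $P_i$ into the minimum of $P$ plus a remainder, and concludes by comparing a sum of logarithms with the logarithm of a sum. The inequality needed for this last step is
\begin{equation}
\label{eq:subadd}
\sum_i \log_2(1+x_i) \geq \log_2\Big(1+\sum_i x_i\Big), \qquad x_i\geq 0 .
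\end{equation}
A standard alternative rests on the fact that a convex function on a simplex attains its maximum at a vertex. It is applied to the first argument of the divergence in \cite{mardia}, for example. To use it here, one proves convexity in $Q$, finds the vertices of the simplex defined by $Q_i\geq 1/M$, and compares the values at those vertices. Strict convexity then gives the cases of equality.

The opposite problem, that of finding the quantum distribution {\it closest} to $P$, is solved by marginal allocation \cite{fox}, in which the objective is split into the contributions of single units. B\"ocherer and Geiger \cite{bg,gb} applied this idea to the entropic divergence, and the increments used below also appear in the work of Szewczyk \cite{szewczyk}.
\\

The present work borrows that splitting and applies it to the maximum. The added observation is that the $k$-th spare dot can never find more than $k$ dots in its cell. As a result, $U$ is at least as good as any competitor at each single step. Neither inequality \eqref{eq:subadd} nor convexity is required, and one comparison between two numbers gives both the bound and its cases of equality.

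\section{Quantum distributions}
The terminology is taken from \cite{bonnici}, and it has no connection with quantum states. Two integers $M\geq n\geq 1$ are fixed throughout.

\begin{definition}[Quantum distribution]
A quantum distribution (QD) is a vector $Q=(q_1,\dots,q_n)/M$, where the $q_i$ are positive integers with sum $M$. Cell $i$ is said to hold $q_i$ dots.
\end{definition}

One dot in each cell is compulsory, and the other $M-n$ dots are called {\it free}. Every QD can thus be built by starting with one dot per cell and adding the free dots one by one.

\begin{definition}[Ordered quantum distribution]
A QD $P$ is ordered if $P_1\geq\dots\geq P_n$. A cell $i$ is then called {\it minimal} if $P_i=P_n$.
\end{definition}

\begin{remark}
When $P$ is compared with $Q$, the cells of both can be relabelled together so that $P$ is ordered. No order is imposed on $Q$.
\end{remark}

\section{Upper-bound of the entropic divergence}
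The entropic divergence is
\begin{equation}
\label{eq:kl}
KL(P||Q)=\sum_{1\leq i\leq n}P_i\log_2\frac{P_i}{Q_i}.
\end{equation}
This sum also makes sense while $Q$ is under construction, with $Q_i$ equal to the current number of dots in cell $i$ divided by $M$. Each new dot lowers it, so the aim is to keep the decreases small.

A special case shows the idea, although the proof does not depend on it. Take $P=(3,2,1)/6$. Table \ref{tab:case} follows the construction of $U=(1,1,4)/6$ and that of $Q=(1,3,2)/6$. The two start from the same arrangement $(1,1,1)$, and in every row the decrease for $U$ is at most the decrease for $Q$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
\hline
Free dot & Building $U$ & Decrease & Building $Q$ & Decrease\\
\hline
1 & $(1,1,2)$ & $\frac16\log_2 2$ & $(1,1,2)$ & $\frac16\log_2 2$\\
2 & $(1,1,3)$ & $\frac16\log_2\frac32$ & $(1,2,2)$ & $\frac26\log_2 2$\\
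3 & $(1,1,4)$ & $\frac16\log_2\frac43$ & $(1,3,2)$ & $\frac26\log_2\frac32$\\
\hline
\end{tabular}
\caption{Decrease of the sum \eqref{eq:kl} caused by each free dot.}
\label{tab:case}
\end{table}

\begin{proposition}
\label{prop:main}
Let $P$ be an ordered QD, and let $U=(1,\dots,1,M-n+1)/M$. Then every QD $Q$ satisfies
\[
KL(P||U)\geq KL(P||Q),
\]
with equality if and only if all the free dots of $Q$ lie in a single minimal cell. In particular, if $n$ is the only minimal cell, then $KL(P||U)>KL(P||Q)$ for every $Q\neq U$.
\end{proposition}

\begin{proof}
Start with one dot per cell and add the free dots of $Q$ in any order. Suppose that the $k$-th of them enters cell $i$ and finds $h$ dots there. Then $1\leq h\leq k$ and $P_i\geq P_n>0$, so this dot lowers the sum \eqref{eq:kl} by
\begin{equation}
\label{eq:step}
P_i\log_2\Big(1+\frac1h\Big)\;\geq\;P_n\log_2\Big(1+\frac1k\Big).
\end{equation}
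Equality means that $P_i=P_n$ and $h=k$, namely that the cell is minimal and has received all the earlier free dots. Hence equality holds at every step exactly when all the free dots enter one minimal cell, as they do for $U$. Since $Q$ and $U$ are built from the same starting arrangement, summing \eqref{eq:step} over $k$ proves the claim.
\end{proof}

\begin{remark}
In \cite{bonnici} the strict inequality is stated for every $Q\neq U$, with no condition on ties. That form is false: for $P=(2,2)/4$, the distributions $U=(1,3)/4$ and $Q=(3,1)/4$ give the same divergence by symmetry. Proposition \ref{prop:main} proves that $U$ is always a maximizer, and it proves the strict inequality in every case in which it is true.
\end{remark}

The proof never uses the fact that the values of $P$ are multiples of $1/M$. It therefore applies to any distribution $P$ with positive values. Substituting $U$ into \eqref{eq:kl} gives the value of the bound,
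\begin{equation}
KL(P||U)=\log_2M-H(P)-P_n\log_2(M-n+1),
\end{equation}
where $H(P)=-\sum_iP_i\log_2P_i$ is the entropy of $P$.

\section{Consequences for normalized divergences}
The normalized entropic divergence of \cite{bonnici} is
\begin{equation}
KN(P||Q)=\frac{KL(P||Q)}{KL(P||U)}.
\end{equation}
Assume that $M>n\geq2$, since otherwise only one QD exists. An ordered QD $P$ cannot have all its free dots in one of its own minimal cells. Thus Proposition \ref{prop:main} gives $KL(P||U)>KL(P||P)=0$, and the ratio is well defined. It is at most 1, and it equals 1 exactly when the free dots of $Q$ lie in a single minimal cell.

\subsection{Other measures}
The same steps work for any $f$-divergence, written here as
\[
D_f(P,Q)=\sum_{1\leq i\leq n} P_i\,f(Q_i/P_i),
\]
with $f$ a convex real function on $(0,\infty)$.

\begin{proposition}
For $P$, $U$ and $Q$ as in Proposition \ref{prop:main}, $D_f(P,U)\geq D_f(P,Q)$.
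\end{proposition}

\begin{proof}
If the $k$-th free dot enters cell $i$ and finds $h$ dots there, the sum changes by $1/M$ times the slope of the chord of $f$ over
\[
\Big[\frac{h}{MP_i},\ \frac{h+1}{MP_i}\Big].
\]
By convexity, this slope is non-decreasing in each endpoint. Since $h\leq k$ and $P_i\geq P_n$, both endpoints are largest for $h=k$ and $i=n$, which is the step taken in building $U$. Summing over $k$ proves the claim.
\end{proof}

This covers the other measures that are compared with $KN$ in \cite{bonnici}. The Jensen-Shannon divergence corresponds to $f(t)=\frac t2\log_2t-\frac{1+t}{2}\log_2\frac{1+t}{2}$, and the squared Hellinger distance to $f(t)=1-\sqrt t$. The generalized Jaccard distance equals $2T/(1+T)$, an increasing function of the total variation distance $T$, which corresponds to $f(t)=|t-1|/2$. All three are therefore maximized by $U$.

\section{Conclusion}
This study derives Bonnici's upper-bound from two immediate facts: no cell has a probability below $P_n$, and the $k$-th free dot finds at most $k$ dots in its cell. The distribution $U$ meets both limits at every step, and this is why it maximizes the entropic divergence. The other maximizers are exactly the distributions that do the same, which differ from $U$ only in the choice of the minimal cell.

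\begin{thebibliography}{9}

\bibitem{kl}
S. Kullback and R. A. Leibler.
On information and sufficiency.
{\it The Annals of Mathematical Statistics}, 22(1):79--86, 1951.

\bibitem{bonnici}
V. Bonnici.
Kullback-Leibler divergence between quantum distributions, and its upper-bound.
arXiv:2008.05932, 2020.

\bibitem{mardia}
J. Mardia, J. Jiao, E. T\'anczos, R. D. Nowak and T. Weissman.
Concentration inequalities for the empirical distribution.
arXiv:1809.06522, 2018.

\bibitem{fox}
B. Fox.
Discrete optimization via marginal analysis.
{\it Management Science}, 13(3):210--216, 1966.

\bibitem{bg}
G. B\"ocherer and B. C. Geiger.
Optimal quantization for distribution synthesis.
arXiv:1307.6843, 2013.

\bibitem{gb}
B. C. Geiger and G. B\"ocherer.
Greedy algorithms for optimal distribution approximation.
arXiv:1601.06039, 2016.

\bibitem{szewczyk}
K. Szewczyk.
Linear KL-optimal frequency normalisation.
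arXiv:2605.00579, 2026.

\end{thebibliography}

\end{document}
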